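# Squaring the Strategy: A short proof of the closed-form optimal strategy for marginal queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** McKenna, Miklau, Hay and Machanavajjhala gave a formula for the weights of a marginal query strategy. They proved that, whenever these weights are real, the strategy is optimal for a given marginal workload under the Gaussian matrix mechanism. We give a simpler proof of this theorem in full generality. Multiplying averaging matrices shows that the Gram matrix of the strategy squares to the Gram matrix of the workload. One application of the Cauchy–Schwarz inequality then proves the lower bound on error and shows that the strategy meets it. The proof constructs no eigenvectors, uses no Fourier or residual basis, and imports no optimality criterion. The same two steps show that the condition on the weights is necessary, and they correct a formula for the optimal error.

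## 1. Introduction

Statistical agencies publish much of their data as *marginals*, which are tables of counts over a few attributes. Under differential privacy [2] these tables must be perturbed. The matrix mechanism [6] adds noise to a set of *strategy* queries and derives the requested *workload* answers from them. Its error depends heavily on the strategy, which usually has to be found by numerical optimization.

For marginal workloads and Gaussian noise, optimization can be avoided. In their paper on the High-Dimensional Matrix Mechanism (HDMM), McKenna et al. [8] give a closed form for an optimal strategy that itself consists of weighted marginals. This is the result their introduction singles out, and it concludes their theory of marginal queries. We take it as their main theorem and restate it as Theorem 1.

Their proof exhibits common eigenvectors for all marginal Gram matrices and computes the eigenvalues by cases. It then quotes two results of Li and Miklau [7]: a lower bound on error and a criterion for attaining it. Later optimality proofs for marginals also begin with a basis for the space of queries. Xiao et al. [12] use a residual basis and a symmetry argument. Lebeda, Nikolov and Tang [5], whose treatment is the simplest we know, use the complex Fourier basis, derive optimality conditions, and verify them for their strategy.

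### Overview of approach and contributions

Let $\mathbf W$ be the workload and $\mathbf A$ the proposed strategy. We work directly with the identity

$$(\mathbf A^T\mathbf A)^2=\mathbf W^T\mathbf W .$$

- **The identity needs no diagonalization.** Averaging over an attribute twice is the same as averaging over it once. As a result, marginal Gram matrices multiply entrywise in the coordinates that already appear in the theorem (Lemma 1).
- **Optimality needs no separate error calculation.** The lower bound is the Cauchy–Schwarz inequality for two matrices. For the proposed strategy, the identity makes those two matrices equal (Lemma 2).

Each lemma takes a few lines of elementary linear algebra, and together they make up the whole proof. The ingredients are classical and are credited in Section 6. Our contribution is the short route through them.

### Organization

Sections 2 and 3 give definitions. Section 4 states the multiplication rule, and Section 5 states the main theorem and some by-products. Section 6 compares earlier proofs. The complete proof of the main theorem is in Appendix A.1, and the by-products are proved in Appendix A.2.

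## 2. Data model and query representation

### 2.1 Notation

There are $d$ attributes with domain sizes $n_1,\dots,n_d\ge 1$, and $n=\prod_i n_i$. A dataset is a vector $\mathbf x\in\mathbb R^n$ with one count for each possible tuple.

The letters $a,b$ denote subsets of $\{1,\dots,d\}$. (In [8] these are bit strings, and $a\subseteq b$ is written $a\&b=a$.) Vectors in $\mathbb R^{2^d}$ are indexed by these subsets. Their products, powers, roots and inequalities are taken entrywise.

We write $\mathbf I$ for an identity matrix, $\mathbf T$ for a row of ones, and $\mathbf J=\mathbf T^T\mathbf T$ for a square matrix of ones. In the $i$th factor of a Kronecker product, each has $n_i$ columns. The Frobenius inner product is $\langle\mathbf X,\mathbf Z\rangle=\operatorname{tr}(\mathbf X\mathbf Z^T)$, with norm $\|\cdot\|_F$. The Moore–Penrose pseudoinverse of $\mathbf A$ is $\mathbf A^+$.

### 2.2 Marginal query sets

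**Definition 1** (Marginal query matrix). The marginal on $a$ is the Kronecker product whose $i$th factor is $\mathbf I$ for $i\in a$ and $\mathbf T$ otherwise. The matrix $\mathbb M(\boldsymbol\theta)$ stacks all $2^d$ marginals, with the marginal on $a$ scaled by $\boldsymbol\theta(a)$.

**Definition 2** (Marginal Gram matrix). For any $\mathbf v\in\mathbb R^{2^d}$, let

$$\mathbb G(\mathbf v)=\sum_a \mathbf v(a)\,\mathbb H(a),\qquad \mathbb H(a)=\bigotimes_{i=1}^d\begin{cases}\mathbf I& i\in a\\ \mathbf J& i\notin a.\end{cases}$$

The Gram matrix of the marginal on $a$ is $\mathbb H(a)$, so $\mathbb M(\boldsymbol\theta)^T\mathbb M(\boldsymbol\theta)=\mathbb G(\boldsymbol\theta^2)$. Each $\mathbb H(a)$ is symmetric with ones on the diagonal. Hence every $\mathbb G(\mathbf v)$ is symmetric with constant diagonal.

## 3. Privacy background

### 3.1 The matrix mechanism

A workload $\mathbf W$ and a strategy $\mathbf A$ are real matrices with $n$ columns. The strategy *supports* the workload if $\mathbf W\mathbf A^+\mathbf A=\mathbf W$. Its sensitivity $\|\mathbf A\|_{\mathcal G}$ is the largest Euclidean norm of a column.

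The Gaussian matrix mechanism releases $\mathbf W\mathbf A^+(\mathbf A\mathbf x+\sigma\|\mathbf A\|_{\mathcal G}\,\mathbf z)$. Here $\mathbf z$ is a standard Gaussian vector and $\sigma$ depends only on the privacy parameters. For a supporting strategy the output is unbiased, and its expected total squared error is $\sigma^2$ times

$$\operatorname{Err}(\mathbf W,\mathbf A)=\|\mathbf A\|_{\mathcal G}^2\,\|\mathbf W\mathbf A^+\|_F^2 .$$

A strategy is *optimal* if it minimizes this quantity among all supporting strategies, marginal or not.

### 3.2 The SVD bound

**Definition 3** (SVD bound [7]). Let $\mathbf S$ be the positive semidefinite square root of $\mathbf W^T\mathbf W$, so that $\operatorname{tr}\mathbf S$ is the sum of the singular values of $\mathbf W$. Then

$$\operatorname{SVDB}(\mathbf W)=\frac1n(\operatorname{tr}\mathbf S)^2 .$$

We use only the definition. That this quantity bounds the error from below is proved in Lemma 2.

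## 4. An entrywise representation for marginal Gram matrices

The closed form of [8] is expressed through the $2^d\times2^d$ matrix

$$\mathbf Y(a,b)=\begin{cases}\mathbf c(b)& a\subseteq b\\ 0&\text{otherwise,}\end{cases}\qquad \mathbf c(b)=\prod_{i\notin b}n_i .$$

When subsets are listed by size, $\mathbf Y$ is triangular with positive diagonal, so it is invertible. We describe the matrix $\mathbb G(\mathbf v)$ by the vector $\mathbf Y\mathbf v$.

**Lemma 1** (Entrywise multiplication). *Let $\mathbb F(\mathbf f)=\mathbb G(\mathbf Y^{-1}\mathbf f)$. Then $\mathbb F(\mathbf f)\,\mathbb F(\mathbf g)=\mathbb F(\mathbf f\mathbf g)$ for all $\mathbf f,\mathbf g\in\mathbb R^{2^d}$.*

The reason is that the averaging matrices $\mathbb H(b)/\mathbf c(b)$ and the rescaled columns of $\mathbf Y$ have the same multiplication table. In both families, one multiplies by intersecting the index sets.

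## 5. Optimizing marginal query workloads in closed form

### 5.1 The main theorem

The second lemma applies to any workload. Its content is due to Li and Miklau [7], but we prove it directly.

**Lemma 2** (Square roots are optimal). *Let $\mathbf S$ be the positive semidefinite square root of $\mathbf W^T\mathbf W$. Every supporting strategy $\mathbf A$ has $\operatorname{Err}(\mathbf W,\mathbf A)\ge\operatorname{SVDB}(\mathbf W)$. If $\mathbf S$ has constant diagonal, then every $\mathbf A$ with $\mathbf A^T\mathbf A=\mathbf S$ supports $\mathbf W$ and attains equality.*

Lemma 2 asks for a square root, and Lemma 1 says that it can be taken entrywise. This gives the last theorem of [8, Section 8].

**Theorem 1** (Closed-form optimal strategy [8]). *Suppose that $\mathbf W^T\mathbf W=\mathbb G(\mathbf w)$ and that the vector*

$$\boldsymbol\theta=\sqrt{\mathbf Y^{-1}\sqrt{\mathbf Y\mathbf w}}$$

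*is real. Then $\mathbf A=\mathbb M(\boldsymbol\theta)$ supports $\mathbf W$, satisfies $\operatorname{Err}(\mathbf W,\mathbf A)=\operatorname{SVDB}(\mathbf W)$, and is optimal.*

The proof makes no assumption about the rank of $\mathbf W$, the signs of the entries of $\mathbf w$, or the domain sizes.

### 5.2 Beyond real weights

McKenna et al. suggest that no marginal strategy is optimal when $\boldsymbol\theta$ is not real, and they ask what an optimal strategy looks like in that case. The same two lemmas settle both points. Here we discard attributes with only one value, since they make distinct marginals coincide.

**Theorem 2** (All optimal strategies). *Let every $n_i\ge2$, and let $\mathbf W\neq\mathbf 0$ have Gram matrix $\mathbb G(\mathbf w)$. Then $\mathbf Y\mathbf w\ge0$, so $\mathbf v=\mathbf Y^{-1}\sqrt{\mathbf Y\mathbf w}$ is real, and the following hold.*

1. *A strategy $\mathbf A$ is optimal if and only if $\mathbf A^T\mathbf A$ is a positive multiple of $\mathbb G(\mathbf v)$. One such strategy is $\mathbb F\big((\mathbf Y\mathbf w)^{1/4}\big)$.*
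2. *Some marginal query matrix is an optimal strategy if and only if $\mathbf v\ge0$.*
3. *With $\mathbf m(a)=\prod_{i\in a}(n_i-1)$, the optimal error is*

$$\operatorname{SVDB}(\mathbf W)=n\Big(\sum_a\mathbf v(a)\Big)^2=\frac1n\Big(\sum_a\mathbf m(a)\sqrt{(\mathbf Y\mathbf w)(a)}\Big)^2 .$$

Optimal strategies for arbitrary marginal workloads, and their error, are already known [5, 7, 12]. We include Theorem 2 to show that the shorter argument also reaches these conclusions.

**Example 1** (Two binary attributes). Order the subsets as $\emptyset,\{1\},\{2\},\{1,2\}$ and take $\mathbf w=(t,2,2,0)$ with $t\ge0$. This workload contains the total count and both one-way marginals. We have

$$\mathbf Y\mathbf w=(4t+8,\,4,\,4,\,0),\qquad \mathbf v=\big(\tfrac12\sqrt{t+2}-1,\,1,\,1,\,0\big).$$

The optimal error is $(2+\sqrt{t+2})^2$, and a marginal strategy attains it exactly when $t\ge2$. At $t=2$, the identity behind the proof reads

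$$(\mathbf I\otimes\mathbf J+\mathbf J\otimes\mathbf I)^2=2\,\mathbf J\otimes\mathbf J+2\,\mathbf I\otimes\mathbf J+2\,\mathbf J\otimes\mathbf I .$$

**Remark 1** (A correction). The formula for the SVD bound in the June 2021 version of [8, Section 8] has $\prod_{i\in a}n_i$ in place of $\mathbf m(a)$. For $d=1$ and $\mathbf W=\mathbf I$ it gives $(n+1)^2/n$, whereas the true value is $n$. The eigenvector block $\mathbf J-n_i\mathbf I$ used there is counted as having dimension $n_i$, but its rank is $n_i-1$. Theorem 1 is unaffected.

## 6. Related Work

**Proofs by diagonalization.** The proof in [8] relies on a separate theorem that describes eigenvectors and eigenvalues through a four-case Kronecker calculation. It also needs those eigenvectors to span $\mathbb R^n$, and it takes both the lower bound and the equality criterion from [7]. Lemma 1 replaces the first two ingredients, and a single chain of inequalities replaces the other two. The product rule for the matrices $\mathbb H(a)$ behind Lemma 1 appears in [8, Section 7]. There it serves to compute inverses and is not used for the closed form.

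Lebeda et al. [5] develop the Fourier approach of Barak et al. [1] and simplify the optimality proof of Xiao et al. [12]. Their strategy consists of Fourier queries. To obtain Theorem 1 along that route, one must also express $\mathbb M(\boldsymbol\theta)$ in the Fourier basis and match it with their strategy. Our proof needs neither the auxiliary strategy nor the matching step. These works, and the generalization by He et al. [4], also treat efficient algorithms and other losses or query classes, which we do not address.

**Tightness of the SVD bound.** Li and Miklau [7] proved the lower bound and showed that it is tight exactly when $\sqrt{\mathbf W^T\mathbf W}$ has constant diagonal. They established tightness for weighted marginals by induction on the number of attributes. The focus on the square root is theirs. In our proof its diagonal is visibly constant, so no induction is needed. The Cauchy–Schwarz step is a form of the standard bound on the trace norm of a product by the Frobenius norms of its factors (see, for example, [11]).

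**Algebras of averaging matrices.** The principle behind Lemma 1 is Solomon's description of the Möbius algebra of a lattice as an algebra of functions under pointwise multiplication [10]; see also Greene [3]. Linear combinations of the matrices $\mathbb H(a)$ are also classical in statistics, where they are the covariance matrices of balanced designs. Searle and Henderson [9] computed their eigenvalues and inverses.

## 7. Discussion and conclusions

Each operation in the formula $\boldsymbol\theta=\sqrt{\mathbf Y^{-1}\sqrt{\mathbf Y\mathbf w}}$ corresponds to a step of the proof. The matrix $\mathbf Y$ passes to coordinates in which multiplication is entrywise. The inner root is then the matrix square root that makes Cauchy–Schwarz tight. Finally, $\mathbf Y^{-1}$ returns to marginal weights, and the outer root passes from a Gram matrix to a strategy.

The spectral picture follows from the multiplication rule: the images under $\mathbb F$ of the standard basis vectors are projections onto common eigenspaces. The proof of Theorem 1 never has to construct these spaces, count their dimensions, or show that they span.

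## References

[1] B. Barak, K. Chaudhuri, C. Dwork, S. Kale, F. McSherry, and K. Talwar. Privacy, accuracy, and consistency too: a holistic solution to contingency table release. In *PODS*, 2007.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[3] C. Greene. On the Möbius algebra of a partially ordered set. *Advances in Mathematics*, 10(2):177–187, 1973.

[4] G. He, Y. Xiao, J. Bai, X. Gu, Z. Ding, W. Yin, and D. Kifer. Accurate and scalable matrix mechanisms via divide and conquer. arXiv:2604.00868, 2026.

[5] C. J. Lebeda, A. Nikolov, and H. Tang. Weighted Fourier factorizations: optimal Gaussian noise for differentially private marginal and product queries. *Proc. ACM Manag. Data*, 4(2):123:1–123:23, 2026. arXiv:2512.21499.

[6] C. Li, M. Hay, V. Rastogi, G. Miklau, and A. McGregor. Optimizing linear counting queries under differential privacy. In *PODS*, 2010.

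[7] C. Li and G. Miklau. Optimal error of query sets under the differentially-private matrix mechanism. In *ICDT*, 2013. arXiv:1202.3399.

[8] R. McKenna, G. Miklau, M. Hay, and A. Machanavajjhala. HDMM: Optimizing error of high-dimensional statistical queries under differential privacy. arXiv:2106.12118, June 2021.

[9] S. R. Searle and H. V. Henderson. Dispersion matrices for variance components models. *Journal of the American Statistical Association*, 74:465–470, 1979.

[10] L. Solomon. The Burnside algebra of a finite group. *Journal of Combinatorial Theory*, 2:603–615, 1967.

[11] N. Srebro, J. Rennie, and T. Jaakkola. Maximum-margin matrix factorization. In *NIPS*, 2004.

[12] Y. Xiao, G. He, D. Zhang, and D. Kifer. An optimal and scalable matrix mechanism for noisy marginals under convex loss functions. In *NeurIPS*, 2023. Extended version: arXiv:2305.08175.

## Appendix A. Proofs

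### A.1 The main theorem

**Proof of Lemma 1** (Entrywise multiplication). Let $\boldsymbol\chi_b\in\mathbb R^{2^d}$ equal $1$ on the subsets of $b$ and $0$ elsewhere. Column $b$ of $\mathbf Y$ is $\mathbf c(b)\boldsymbol\chi_b$. Hence the vectors $\boldsymbol\chi_b$ span $\mathbb R^{2^d}$, and

$$\mathbb F(\boldsymbol\chi_b)=\frac{\mathbb H(b)}{\mathbf c(b)}=\bigotimes_{i=1}^d\begin{cases}\mathbf I& i\in b\\ \mathbf J/n_i& i\notin b.\end{cases}$$

Since $(\mathbf J/n_i)^2=\mathbf J/n_i$, multiplying factor by factor gives

$$\mathbb F(\boldsymbol\chi_a)\,\mathbb F(\boldsymbol\chi_b)=\mathbb F(\boldsymbol\chi_{a\cap b})=\mathbb F(\boldsymbol\chi_a\boldsymbol\chi_b).$$

The lemma follows by bilinearity. ∎

**Proof of Lemma 2** (Square roots are optimal). Since $\mathbf S^T\mathbf S=\mathbf W^T\mathbf W$, we have $\|\mathbf S\mathbf X\|_F=\|\mathbf W\mathbf X\|_F$ for every $\mathbf X$. Taking $\mathbf X=\mathbf I-\mathbf A^+\mathbf A$ shows that $\mathbf A$ supports $\mathbf W$ exactly when $\mathbf S\mathbf A^+\mathbf A=\mathbf S$. In that case, Cauchy–Schwarz and $\|\mathbf A\|_F\le\sqrt n\,\|\mathbf A\|_{\mathcal G}$ give

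$$\operatorname{tr}\mathbf S=\langle\mathbf S\mathbf A^+,\mathbf A^T\rangle\;\le\;\|\mathbf S\mathbf A^+\|_F\,\|\mathbf A\|_F\;\le\;\|\mathbf W\mathbf A^+\|_F\cdot\sqrt n\,\|\mathbf A\|_{\mathcal G}. \tag{1}$$

Squaring and dividing by $n$ proves the lower bound.

If $\mathbf A^T\mathbf A=\mathbf S$, then $\mathbf S\mathbf A^+=\mathbf A^T\mathbf A\mathbf A^+=\mathbf A^T$. Thus $\mathbf S\mathbf A^+\mathbf A=\mathbf S$, so $\mathbf A$ supports $\mathbf W$, and the first inequality in (1) is an equality. If $\mathbf S$ also has constant diagonal, then all columns of $\mathbf A$ have the same norm, so the second is an equality too. ∎

**Proof of Theorem 1** (Closed-form optimal strategy). Let

$$\mathbf S=\mathbf A^T\mathbf A=\mathbb G(\boldsymbol\theta^2)=\mathbb F\big(\sqrt{\mathbf Y\mathbf w}\big),$$

where $\sqrt{\mathbf Y\mathbf w}=\mathbf Y\boldsymbol\theta^2$ is real. This matrix is positive semidefinite and has constant diagonal. By Lemma 1,

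$$\mathbf S^2=\mathbb F(\mathbf Y\mathbf w)=\mathbb G(\mathbf w)=\mathbf W^T\mathbf W .$$

Lemma 2 now gives all three claims. ∎

### A.2 The by-products

**Proof of Theorem 2** (All optimal strategies). We first check that $\mathbb G$, and hence $\mathbb F$, is injective. At two tuples that agree exactly on the attributes in $b$, the entry of $\mathbb G(\mathbf u)$ is $\sum_{a\subseteq b}\mathbf u(a)$. Every $b$ occurs because all $n_i\ge2$. These sums form a triangular system that determines $\mathbf u$.

Next let $\mathbf e_a$ be a standard basis vector, and put $\mathbf E=\mathbb F(\mathbf e_a)$. This matrix is symmetric and nonzero. Lemma 1 gives

$$\mathbf W^T\mathbf W\mathbf E=\mathbb F(\mathbf Y\mathbf w)\,\mathbb F(\mathbf e_a)=(\mathbf Y\mathbf w)(a)\,\mathbf E .$$

Therefore $\|\mathbf W\mathbf E\|_F^2=(\mathbf Y\mathbf w)(a)\,\|\mathbf E\|_F^2$, which shows that $\mathbf Y\mathbf w\ge0$.

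*Part 1.* The matrix $\mathbf A_0=\mathbb F\big((\mathbf Y\mathbf w)^{1/4}\big)$ is real and symmetric. By Lemma 1, $\mathbf A_0^T\mathbf A_0=\mathbb G(\mathbf v)$ and $\mathbb G(\mathbf v)^2=\mathbf W^T\mathbf W$. So $\mathbf S=\mathbb G(\mathbf v)$ is the positive semidefinite square root of $\mathbf W^T\mathbf W$, and it has constant diagonal. Rescaling a strategy changes neither its error nor whether it supports $\mathbf W$. By Lemma 2, every $\mathbf A$ whose Gram matrix is a positive multiple of $\mathbf S$ therefore attains the SVD bound and is optimal.

Conversely, any optimal $\mathbf A$ attains the bound, because $\mathbf A_0$ does. So equality holds throughout (1). Since $\operatorname{tr}\mathbf S>0$, equality in Cauchy–Schwarz gives $\mathbf S\mathbf A^+=\mu\mathbf A^T$ for some $\mu>0$. Multiplying on the right by $\mathbf A$ gives $\mathbf S=\mu\,\mathbf A^T\mathbf A$.

*Part 2.* By Part 1 and the injectivity of $\mathbb G$, the strategy $\mathbb M(\mathbf u)$ is optimal exactly when $\mathbf u^2$ is a positive multiple of $\mathbf v$. A real vector $\mathbf u$ with this property exists exactly when $\mathbf v\ge0$.

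*Part 3.* For every $b$,

$$\sum_a\mathbf m(a)\,\mathbf Y(a,b)=\mathbf c(b)\sum_{a\subseteq b}\,\prod_{i\in a}(n_i-1)=\mathbf c(b)\prod_{i\in b}n_i=n .$$

Each $\mathbb H(b)$ has trace $n$, so

$$\operatorname{tr}\mathbf S=n\sum_b\mathbf v(b)=\sum_a\mathbf m(a)\,(\mathbf Y\mathbf v)(a)=\sum_a\mathbf m(a)\sqrt{(\mathbf Y\mathbf w)(a)} .$$

Substituting into Definition 3 gives both formulas. ∎
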